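# Sparse Solutions of Row-Sparse Systems with Integer Variables and Noise: A Lenstra-Type Theorem and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider rational linear inequalities with at most $r$ nonzeros per row, where any of the variables may be required to be integers. We enumerate all minimal solution supports of size at most $k$, deterministically, in time $r^k k^{O(k)}$ times a polynomial. For such systems, Lenstra's theorem therefore holds with the number of *nonzero* variables in place of the number of variables.

The method tolerates noise. If $A'$ also has at most $r$ nonzeros per row, we minimize $\|A'x-b'\|$ over the solutions with at most $k$ nonzeros, within a factor $1+\varepsilon$, in time $(r/\varepsilon)^k k^{O(k)}$ times a polynomial. This holds for every monotone norm with efficiently computable subgradients. In particular, best subset selection on row-sparse data has a parameterized approximation scheme, for real or integer coefficients and without conditioning assumptions.

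Under the Exponential Time Hypothesis, none of the exponents of $r$, $1/\varepsilon$ and $k$ can be lowered to $o(k)$. The factor $k^{\Omega(k)}$ is needed already for integer feasibility with $r=3$.

**Keywords:** sparse vector, integer programming, best subset selection, parameterized approximation, enumeration, Helly-type theorem

## 1 Introduction

Suppose that every row of a matrix $A$ has at most $r$ nonzero entries (the rows are *$r$-sparse*), and that we look for a $k$-sparse vector $x$ explaining given data $b$. Damaschke [7] studied this setting for the quantification of protein mixtures: few proteins are present, and each measured peptide can stem from few proteins. For nonnegative systems $Ax=b$ over the reals, he enumerated the minimal supports of size at most $k$ in $O^*(r^k k!)$ time, and also in $O^*(r^{2k})$ time and slightly less. He pointed out that exact equations are an idealization. For inequalities, his algorithm needs the total number of minimal solutions as a parameter.

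Noisy data call for minimizing a norm of the residual, which is the *best subset selection* problem. Unknowns that are counts or decisions call for integer variables. Both changes destroy the property behind the first search tree in [7]: an insufficient set $C$ of columns is refuted by $|C|+1$ rows, so one of the few columns in these rows must be added. The error of a bad least-squares fit may be spread over all rows, and refuting an integer system in $|C|$ variables may take $2^{|C|}$ rows [10]. We overcome both obstacles with one algorithm.

**Formal notation and results.** All data are rational. *Length* means binary encoding length, and $L$ is the length of the input. We assume $r\ge1$, $k\ge2$ and $0<\varepsilon\le1$. The notation $O^*$ hides a polynomial in $L$ and $1/\varepsilon$ whose degree is independent of $r$ and $k$. As in [7], $A[C]$ and $x[C]$ are restrictions to a column set $C$. We write $\operatorname{supp}x$ for the support of $x$, and $t^+=\max(t,0)$.

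We are given a system $Ax\le b$ with $n$ columns and a set $I$ of *integer columns*. A vector $x$ is *admissible* if $x\ge0$, $Ax\le b$, and $x_j\in\mathbb Z$ for all $j\in I$. The support of an admissible vector is a *feasible set*. It is *minimal* if no proper subset is feasible.

A row, or an affine function, is *weakly $r$-sparse* if at most $r$ variables have a negative coefficient in it. Thus dense knapsack rows are weakly $r$-sparse. Equations are written as two inequalities. A variable of arbitrary sign is written as the difference of two nonnegative variables, of which only one need be nonzero. After this substitution an $r$-sparse row and its negative are both weakly $r$-sparse, which is all our proofs use.

We prove the following. All algorithms are deterministic.

- If the rows of $A$ are weakly $r$-sparse, all minimal feasible sets of size at most $k$ can be enumerated in $O^*(r^k k^{O(k)})$ time (Theorem 3).
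- Suppose in addition that $A'$ has $r$-sparse rows, and that the norm is monotone and computable in the sense of Section 4. Then $\|A'x-b'\|$ can be minimized over the admissible $k$-sparse vectors within a factor $1+\varepsilon$, in $O^*((r/\varepsilon)^k k^{O(k)})$ time (Theorem 7). Sparsity, integrality and $Ax\le b$ hold exactly. Theorem 6 covers other convex objectives, such as logistic loss, for bounded variables and up to an exponentially small additive error.
- Under the Exponential Time Hypothesis (ETH), the exponent of each of $r$, $1/\varepsilon$ and $k$ is optimal up to a constant factor (Theorem 8 and Proposition 9).

The lower bound in $k$ is perhaps unexpected. Damaschke removed the factor $k!$ for real equations, and a recent preprint solves integer programs with $k$ variables in $O^*(2^{O(k)})$ time [23]. Nevertheless, 3-sparse integer inequalities with $k$ nonzero variables require $k^{\Omega(k)}$ time under ETH.

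Two lemmas drive the algorithms. Once the integer variables are known modulo a number $q=O(k^4)$, refutations of only $O(k^2)$ inequalities suffice (Lemma 2). A cutting plane that sums arbitrarily many rows can be handled almost like a single sparse row (Lemma 4).

**Related literature.** Integer programming is fixed-parameter tractable in the number of variables [14, 18]. Kratsch [16] studied kernels of row-sparse integer programs for that parameter. The number of nonzeros has been studied as a parameter over finite domains [1, 3]. For pure integer systems, inserting Doignon's theorem [10] into the search tree of [7] would give $O^*(r^k2^{O(k^2)})$ time. The content of Theorem 3 is thus the optimal order of the exponent.

For general matrices, approximate best subset selection takes roughly $n^{k-1}$ time [13], and there are conditional lower bounds of the form $n^{\Omega(k)}$ [12]. Polynomial-time guarantees usually enlarge the support by a factor depending on a condition number; see [19]. Del Pia, Dey and Weismantel [9] solve the problem exactly for block diagonal matrices with small blocks and a fixed number of extra columns. The closest predecessor of Theorem 7 that we know is due to Skowron and Faliszewski [22]. They give a randomized parameterized approximation scheme for minimizing the number of elements left uncovered by $k$ sets, when every element lies in at most $r$ sets.

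We borrow several ideas. The search tree follows [7], and the recursion on flat directions follows [18]. Guessing a solution modulo a small number is due to Dadush, Eisenbrand and Rothvoss [6], who used it to reduce exact to approximate integer programming. Here it shortens refutations. Cutting at deep mixed-integer points is related to [2]. The weights in Lemma 4 are the sensitivities of [17], bounded by means of an Auerbach basis as in [8].

## 2 Short Refutations for a Residue Class

The *width* of a compact set $K$ along a vector $h$ is $\max_K h\cdot x-\min_K h\cdot x$. We use three known facts.

**(F1)** A solvable rational mixed-integer linear system has a solution of polynomial length. A linear objective that is bounded below attains its minimum at a solution of polynomial length [4, Section 4.8]. With $d$ variables, one can find a solution or detect that none exists in $O^*(d^{O(d)})$ time [14, 18].

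**(F2)** A convex body in $\mathbb R^p$ without integer points has width $O(p^2)$ along some nonzero integer vector [15].

**(F3)** Let $K\subset\mathbb R^p$ be a full-dimensional coordinate projection of a rational polytope. In $O^*(p^{O(p)})$ time one can find a primitive integer vector along which the width of $K$ is within a factor $O(p^{3/2})$ of the minimum over all nonzero integer vectors. To do so, approximate $K$ by an ellipsoid [11, Section 4.6] and solve the resulting shortest vector problem [14].

Let $P$ be a nonempty polytope in at most $k$ variables, given by inequalities $\sigma_i(x)\ge0$ with affine $\sigma_i$. Put
$$\sigma_i^*=\max_P\sigma_i,\qquad \eta=\frac1{2k+2},\qquad P^\circ=\{x:\sigma_i(x)\ge\eta\sigma_i^*\text{ for all }i\}.$$
Linear programming yields this description of $P^\circ$.

**Lemma 1** *The set $P^\circ$ contains a translate of $\frac12P$. Any linear inequality violated by a point of $P^\circ$ cuts off at least a fraction $\eta^k/2$ of the volume of $P$, measured in the affine hull of $P$.*

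**Proof.** Let $c$ be the centroid of $P$. A nonnegative affine function on a convex body of dimension at most $k$ takes at least $1/(k+1)$ of its maximum at the centroid. Hence $\sigma_i((c+x)/2)\ge\eta\sigma_i^*$ for all $x\in P$, which proves the first claim.

Let $y\in P^\circ$. For $x,x'\in P$ we have
$$\sigma_i(y+\eta(x-x'))=\sigma_i(y)+\eta\sigma_i(x)-\eta\sigma_i(x')\ge0.$$
So $P$ contains $y+\eta(P-P)$. This body is symmetric about $y$ and has at least $\eta^k$ times the volume of $P$. An inequality violated by $y$ cuts off at least half of it. $\diamond$

Now designate $p$ of the coordinates as integer coordinates, and call a point *integral* if these are integers. Given $q$ and $\rho\in\{0,\ldots,q-1\}^p$, the *class* $\rho$ consists of the integral points whose integer coordinates are congruent to $\rho$ modulo $q$. A *refutation* of the class is a set of inequalities that no point of the class satisfies simultaneously.

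We allow inequalities to arrive on demand. An *examiner* is a procedure that receives an integral point and either accepts it or returns an inequality that the point violates. Its answers need not be consistent with any fixed convex set.

**Lemma 2** *There is an integer $q=O(k^4)$ with the following property. We are given inequalities defining a bounded set in at most $k$ variables, a class $\rho$ modulo $q$, and an examiner. Suppose that every given or returned inequality has length at most $\varphi$. Then we can find either*

*(a) an accepted integral point that satisfies the given inequalities, or*

*(b) a refutation of the class $\rho$ by at most $3k^2$ given or returned inequalities.*

*The time and the number of examiner calls are at most $k^{O(k)}$ times a polynomial in $\varphi$ and the number of given inequalities.*

The point in (a) need not belong to the class $\rho$. This freedom is what avoids Doignon's exponential bound.

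**Proof.** We work in phases, each of which eliminates one integer coordinate. Let $P$ be the polytope of all inequalities known so far, written in the current coordinates. A space with no coordinates is a single point. A phase proceeds as follows.

(1) If $P$ is empty, record at most $k+1$ inequalities without a common real solution, using Farkas' lemma, and stop.

(2) Otherwise use (F1) to look for an integral point $y\in P^\circ$. If there is one, submit it to the examiner in the original coordinates. If it is accepted, stop with outcome (a). If not, add the returned inequality and go to (1).

(3) Suppose that $P^\circ$ has no integral point. Then $p\ge1$, since $P^\circ$ is nonempty. Let $K$ be the projection of $P$ to the integer coordinates. If $K$ is not full-dimensional, take a primitive integer normal $h$ of a hyperplane containing it. Otherwise a translate of $\frac12K$ has no integer point, by Lemma 1, and (F2) and (F3) yield a primitive $h$ along which $K$ has width $O(k^{7/2})$. We choose $q=O(k^4)$ larger than this bound.

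In either case $h\cdot x$ ranges on $P$ over an interval $[\alpha,\beta]$ with $\beta-\alpha<q$. Basic optimal dual solutions give at most $2k$ inequalities that imply $\alpha\le h\cdot x\le\beta$. Record them.

Every point of the class satisfies $h\cdot x\equiv h\cdot\rho\pmod q$, and $[\alpha,\beta]$ contains at most one integer $\gamma$ with this residue. If there is none, stop. Otherwise transform the integer coordinates by a unimodular matrix $U$ with last row $h$. This preserves integrality and maps the class $\rho$ onto the class $U\rho\bmod q$. Fix the last integer coordinate to $\gamma$, delete it, and begin the next phase.

*Correctness.* Suppose that no point is accepted. At most $2k\cdot k+k+1\le3k^2$ inequalities have been recorded, and we output them in their original form. Assume that a point of the class satisfies them all. The inequalities recorded in the first phase force it into the first hyperplane. Within that hyperplane, those of the second phase force it into the second one, and so on. The inequalities of the last phase then give a contradiction.

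*Lengths.* In a given phase, let $\psi$ bound the length of the map back to the original coordinates, and of every present or future inequality in the current coordinates. By Cramer's rule the vertices of $P$ have length $k^{O(1)}\psi$, regardless of the number of inequalities.

The same bound holds for $h$. In the lower-dimensional case we compute $h$ by linear algebra from vertices spanning the affine hull of $P$. In the full-dimensional case there are affinely independent projected vertices $w_0,\ldots,w_p$, and $|h\cdot(w_i-w_0)|<q$ for all $i$, so Cramer's rule applies again. The extended Euclidean algorithm gives $U$ and $U^{-1}$ of length $k^{O(1)}\psi$, and $\gamma$ obeys the same bound. Thus a phase multiplies $\psi$ by $k^{O(1)}$, and $\psi\le k^{O(k)}\varphi$ throughout.

*Number of steps.* Within a phase the dimension of $P$ drops at most $k$ times. While it stays fixed and positive, the volume of $P$ lies between $2^{-k^{O(1)}\psi}$ and $2^{k^{O(1)}\psi}$, by the bound on the vertices. Every rejection multiplies the volume by at most $1-\eta^k/2$. In dimension zero, one rejection makes $P$ empty. Hence there are at most $k^{O(k)}\varphi$ steps in total, each taking $k^{O(k)}$ times polynomial time. $\diamond$

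## 3 Row-Sparse Mixed-Integer Systems

We grow a set of columns as in [7]. Whenever we add an integer column, we also guess the residue of its variable.

**Theorem 3** *Let the rows of $A$ be weakly $r$-sparse, and let $I$ be arbitrary. There are at most $r^k k^{O(k)}$ minimal feasible sets of size at most $k$. They can be enumerated, each with an admissible vector, in $O^*(r^k k^{O(k)})$ time.*

**Proof.** By (F1) we can choose an integer $M$ of polynomial length such that every feasible set contains the support of an admissible vector in $[0,M]^n$.

A node of the search tree is a pair $(C,\rho)$, where $|C|\le k$ and $\rho$ assigns a residue modulo $q$ to every column in $C\cap I$. The root has $C=\emptyset$. At a node we apply Lemma 2 to
$$A[C]\,x[C]\le b,\qquad 0\le x[C]\le M, \tag{1}$$
with an examiner that accepts everything. In case (a) we extend the point by zeros and put it in a list. In case (b), if $|C|<k$, we take every column $j\notin C$ that has a negative entry in a row of $A$ used by the refutation. We create a child with column set $C\cup\{j\}$, one for each residue of $x_j$ if $j\in I$.

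A node has at most $3k^2rq$ children, so the tree has $r^k k^{O(k)}$ nodes. All listed vectors are admissible and $k$-sparse.

Let $z\in[0,M]^n$ be admissible and $k$-sparse. Say that $z$ *matches* $(C,\rho)$ if $C\subseteq\operatorname{supp}z$ and $z[C]$ is in the class $\rho$. The root is matched. Consider a deepest matched node, and suppose that it produced a refutation. Then $z[C]$ violates one of its inequalities. This cannot be a bound $0\le x_j\le M$, so it is some row $i$, and
$$\sum_{j\in C}a_{ij}z_j>b_i\ge\sum_{j=1}^n a_{ij}z_j.$$
Hence $a_{ij}<0$ for some $j\in\operatorname{supp}z\setminus C$. But then $|C|<k$ and $z$ matches a child, a contradiction. The node has therefore listed a vector whose support lies in $\operatorname{supp}z$.

It follows that the minimal feasible sets of size at most $k$ are exactly the inclusion-minimal supports in the list. We identify them by looking up the at most $2^k$ subsets of each listed support. $\diamond$

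Any efficiently testable condition on the support that is inherited by subsets can be enforced by filtering the list. For example, to tolerate $\ell$ wrong inequalities, give each row its own slack column with coefficient $-1$. Apply Theorem 3 with $r+1$ and $k+\ell$, and keep the sets with at most $k$ original and at most $\ell$ slack columns.

## 4 An Approximation Scheme for Noisy Systems

The last proof used one property of a row: it remains valid when $z$ is restricted to $C$, unless $z$ uses one of a few known columns. A tangent plane of the least-squares objective is a sum over all rows and may involve every column. The next lemma shows that it has nearly the same property. Let $z^C$ denote $z$ with all entries outside $C$ replaced by zero.

**Lemma 4** *Let $g_1,\ldots,g_N$ be weakly $r$-sparse affine functions, let $|C|\le k$, and let $0<\delta\le1$. In polynomial time we can compute a set $E$ of at most $2rk(k+1)/\delta$ columns outside $C$ such that every $k$-sparse $z\ge0$ with $E\cap\operatorname{supp}z=\emptyset$ satisfies*
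$$\sum_i g_i(z^C)\le(1+\delta)\sum_i g_i(z)^+.$$

**Proof.** Let $V\subseteq\mathbb R^N$ be the linear span of the vectors $(g_1(x),\ldots,g_N(x))$ with $\operatorname{supp}x\subseteq C$. Its dimension $d$ is at most $k+1$. By linear programming compute
$$\pi_i=\max\{w_i: w\in V,\ \|w\|_1\le1\}.$$
Then $|w_i|\le\pi_i\|w\|_1$ for all $w\in V$. By Auerbach's lemma, $V$ has a basis $w^1,\ldots,w^d$ of $\ell_1$-unit vectors in which every $w\in V$ has coefficients of absolute value at most $\|w\|_1$. Hence $\pi_i\le\sum_s|w^s_i|$, and $\sum_i\pi_i\le d\le k+1$.

Give column $j$ the total weight $\pi_i$ of all $g_i$ in which $x_j$ has a negative coefficient. The column weights add up to at most $r(k+1)$. Let $E$ consist of the columns outside $C$ of weight at least $\delta/(2k)$. It has the claimed size.

Let $z$ be as in the statement, and put $w_i=g_i(z^C)$, so that $w\in V$. Let $R$ be the set of indices $i$ such that some column of $\operatorname{supp}z\setminus C$ has a negative coefficient in $g_i$. There are at most $k$ such columns and none is in $E$, so $\sum_{i\in R}\pi_i\le\delta/2$. Therefore $\sum_{i\in R}|w_i|\le(\delta/2)\|w\|_1$, which implies
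$$\sum_{i\in R}|w_i|\le\delta\sum_{i\notin R}|w_i|.$$
Since $\delta\le1$, every real $t$ satisfies $t+\delta|t|\le(1+\delta)t^+$. Thus
$$\sum_i w_i\le\sum_{i\notin R}\bigl(w_i+\delta|w_i|\bigr)\le(1+\delta)\sum_{i\notin R}w_i^+.$$
Finally, $w_i\le g_i(z)$ for $i\notin R$, because only nonnegative terms were dropped. $\diamond$

The lemma suggests the following class of objectives.

**Definition 5** *Let $M\ge2$ be an integer given in binary as part of the input. A function $F:[0,M]^n\to[0,\infty)$ is* $r$-local *if a polynomial-time algorithm, given a rational $y\in[0,M]^n$ and a rational $\theta>0$, returns weakly $r$-sparse rational affine functions $g_1,\ldots,g_N$ with*
$$\sum_i g_i(x)^+\le F(x)\ \text{ for all }x\in[0,M]^n,\qquad \sum_i g_i(y)\ge F(y)-\theta.$$
*We require $N\le L^{O(1)}$ and coefficients of absolute value at most $2^{L^{O(1)}}$, independently of $y$ and $\theta$.*

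A sum of nonnegative convex functions of at most $r$ variables each is $r$-local, provided that approximate tangents of the terms can be computed within these bounds. Examples are the logistic, hinge and Huber losses on $r$-sparse data.

**Theorem 6** *Let the rows of $A$ be weakly $r$-sparse, and let $F$ be $r$-local. In $O^*((r/\varepsilon)^k k^{O(k)})$ time we can compute a list of at most $(r/\varepsilon)^k k^{O(k)}$ admissible $k$-sparse vectors in $[0,M]^n$ with the following property. For every admissible $k$-sparse $z\in[0,M]^n$ with $F(z)\le M$, some listed $x$ satisfies*
$$\operatorname{supp}x\subseteq\operatorname{supp}z,\qquad F(x)\le(1+\varepsilon)\max\{F(z),1/M\}.$$

**Proof.** Put $\delta=1/\lceil5/\varepsilon\rceil$. As *thresholds* we take the numbers $(1+a\delta)2^e/M$, with integers $0\le a<1/\delta$ and $e\ge0$, up to the first one that is at least $M$. There are $O(\delta^{-1}\log M)$ thresholds. The first is $1/M$, and consecutive ones differ by a factor of at most $1+\delta$.

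*The examiner for a threshold $T$ and a column set $C$.* Extend the submitted point by zeros to a vector $y$. Obtain $g_1,\ldots,g_N$ from Definition 5 with $\theta=\delta T/2$. Round all coefficients, including constant terms, down to multiples of $\delta T/(2N(nM+1))$. This creates no new negative coefficient, and it can only decrease the $g_i$ on $[0,M]^n$. With $G=\sum_i g_i$ we now have
$$\sum_i g_i^+\le F\ \text{ on }[0,M]^n,\qquad G(y)\ge F(y)-\delta T. \tag{2}$$
If $G(y)\le(1+\delta)T$, accept. In that case $F(y)\le(1+2\delta)T$. Otherwise return the *cut* $G(x)\le(1+\delta)T$, restricted to $C$. Thanks to the rounding, its length is polynomially bounded, independently of $y$.

*The search tree.* Nodes $(C,\rho)$ are as in Theorem 3. At a node we apply Lemma 2 to system (1), once for each threshold in increasing order, until a point is accepted or the thresholds are exhausted. An accepted point is put in the list.

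If $|C|<k$ and some threshold gave a refutation, we branch on the refutation for the last such threshold. A row of $A$ in it contributes its columns outside $C$ with negative entries. A cut in it contributes the set $E$ that Lemma 4 computes from the functions $g_i$ of that cut. For every contributed column we create children as before. A node has at most
$$3k^2\cdot\frac{2rk(k+1)}{\delta}\cdot q=\frac r\varepsilon\,k^{O(1)}$$
children. This gives the bounds on the time and on the list.

*Correctness.* Given $z$, consider a deepest node matched by $z$. Suppose that its last refuted threshold $T$ exists and satisfies $F(z)\le T$. Then $z[C]$ violates an inequality of the refutation. If this is a row of $A$, then $z$ matches a child as in Theorem 3. If it is a cut, then (2) gives
$$G(z^C)>(1+\delta)T\ge(1+\delta)F(z)\ge(1+\delta)\sum_i g_i(z)^+.$$
By Lemma 4, $z$ has a nonzero entry in the set $E$ of this cut, and again $z$ matches a child. Both cases contradict the choice of the node.

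So either the first threshold $1/M$ led to acceptance, or the last refuted threshold is smaller than $F(z)$. In the second case a next threshold exists because $F(z)\le M$. It led to acceptance and is at most $(1+\delta)F(z)$. In both cases the node has listed a vector $x$ with $\operatorname{supp}x\subseteq C\subseteq\operatorname{supp}z$ and
$$F(x)\le(1+2\delta)(1+\delta)\max\{F(z),1/M\}.$$
The factor is at most $1+5\delta\le1+\varepsilon$. $\diamond$

For norms of residuals, all restrictions involving $M$ can be removed. A norm is *monotone* if $\|s\|\le\|s'\|$ whenever $|s_i|\le|s_i'|$ for all $i$. We call it *computable* if two conditions hold:

- The standard unit vectors have norms in $[2^{-L},2^L]$.
- Given a rational vector $s$ and a rational $\theta>0$, we can find in polynomial time a rational $u$ with $u\cdot s\ge\|s\|-\theta$ and $u\cdot s'\le\|s'\|$ for all $s'$.

Examples are the $\ell_p$-norms for fixed rational $p\ge1$ or $p=\infty$, the sum of the $\ell$ largest absolute entries, and the maximum of the Euclidean norms over the blocks of a partition.

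**Theorem 7** *Let the rows of $A$ be weakly $r$-sparse and those of $A'$ be $r$-sparse. Let $F(x)=\|A'x-b'\|$ for a computable monotone norm. In $O^*((r/\varepsilon)^k k^{O(k)})$ time we can compute a list of at most $(r/\varepsilon)^k k^{O(k)}$ admissible $k$-sparse vectors such that, for every admissible $k$-sparse $z$, some listed $x$ satisfies*
$$\operatorname{supp}x\subseteq\operatorname{supp}z,\qquad F(x)\le(1+\varepsilon)F(z).$$
*Within the same time bound we can minimize $F$ over the admissible $k$-sparse vectors up to a factor $1+\varepsilon$, or report that there is no such vector.*

**Proof.** Let $A'$ have rows $a_1',\ldots,a_m'$. Given $y$ and $\theta$, take the vector $u$ for $s=A'y-b'$ and put $g_i(x)=u_i(a_i'\cdot x-b_i')$. A monotone norm is invariant under sign changes, so $\sum_i g_i(x)^+\le\sum_i|g_i(x)|\le F(x)$. Moreover $|u_i|\le2^L$. Thus $F$ is $r$-local for every $M$.

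We take the union of two lists. The first comes from Theorem 3, applied to $Ax\le b$ together with $A'x=b'$. The second comes from Theorem 6, with $\varepsilon/3$ in place of $\varepsilon$ and a value $M$ specified below.

Fix $z$ and let $S=\operatorname{supp}z$. Let $\omega$ be the minimum of $\|A'x-b'\|_\infty$ over the admissible $x$ with support in $S$. By (F1) it is attained, say at $x^0$, and has polynomial length. If $\omega=0$, the first list contains a vector with support in $S$ and $F=0$.

Suppose $\omega>0$. We may assume $F(z)\le F(x^0)$, replacing $z$ by $x^0$ otherwise. Since $2^{-L}\|s\|_\infty\le\|s\|\le m2^L\|s\|_\infty$, we have
$$2^{-L}\omega\le F(z)\le m2^L\omega.$$
Round the absolute values of the entries of $A'z-b'$ up to multiples of $\varepsilon\omega/(3m2^{2L})$. The resulting vector $\bar s$ has polynomial length, and $\|\bar s\|\le(1+\varepsilon/3)F(z)$.

Consider the mixed-integer system asking for an admissible $x$ with support in $S$ and $-\bar s\le A'x-b'\le\bar s$. It is solved by $z$, so by (F1) it has a solution $z'$ of polynomial length. This solution satisfies
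$$2^{-L}\omega\le F(z')\le(1+\varepsilon/3)F(z).$$
All these polynomial bounds are independent of $z$. Hence one $M$ of polynomial length ensures $z'\in[0,M]^n$ and $1/M\le F(z')\le M$ in all cases. The second list then contains an $x$ with support in $S$ and $F(x)\le(1+\varepsilon/3)^2F(z)\le(1+\varepsilon)F(z)$.

For the last claim, compute the list for $\varepsilon/3$. Evaluate $F$ on it within a factor $1+\varepsilon/3$, which computability permits, and return the best vector. $\diamond$

The size of the list depends neither on the dimensions nor on the entries of the matrices. It is a noisy counterpart of the family of minimal feasible sets: every set of $k$ columns contains a listed support that fits almost as well, provided that it supports an admissible vector at all.

## 5 Lower Bounds

We first show that the factor $k^{O(k)}$ is necessary. Selecting a permutation matrix $(y_{tj})$ of order $N$ normally takes the $N$ dense rows $\sum_j y_{tj}\ge1$. Splitting each of them into sparse rows along a binary tree would create about $N\log N$ nonzero auxiliary variables. Instead, we let all $N$ rows share $O(N)$ auxiliary variables, each row using them at its own scale.

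**Theorem 8** *There are integer systems with 3-sparse rows that have at least $\lfloor k/5\rfloor!$ minimal feasible sets of size at most $k$. Unless ETH fails, no algorithm decides in $O^*(2^{o(k\log k)})$ time whether an integer system with 3-sparse rows has an admissible $k$-sparse vector.*

**Proof.** In the Permutation Clique problem we are given a graph $H$ on $\{1,\ldots,N\}^2$. We ask for a permutation $\pi$ such that the vertices $(t,\pi(t))$ form a clique. Under ETH this cannot be decided in $2^{o(N\log N)}$ time [20].

Let $B=N+3$. We use nonnegative integer variables $y_{tj}\le1$, $u_j$ and $v_j$, for $1\le t,j\le N$. We require
$$y_{tj}+y_{t'j'}\le1 \tag{3}$$
whenever the distinct vertices $(t,j)$ and $(t',j')$ agree in a coordinate or are nonadjacent. For all $t,j$ we require
$$u_j+B^Ny_{tj}\le B^t+B^N,\qquad B^{2t}y_{tj}\le v_j, \tag{4}$$
$$u_j\le B^{t-1}+B^{-t-1}v_j+B^ty_{tj}. \tag{5}$$
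Finally we require
$$\sum_j u_j\ge\sum_{t=1}^N B^t,\qquad \sum_j v_j\le\sum_{t=1}^N B^{2t}. \tag{6}$$
We express (6) by 3-sparse rows, using $2N$ further variables for the partial sums. The system has length polynomial in $N$. By (3) at most $N$ of the $y_{tj}$ are nonzero, so every admissible vector is $5N$-sparse.

Let $\pi$ describe a clique. Set $y_{s,\pi(s)}=1$, $u_{\pi(s)}=B^s$ and $v_{\pi(s)}=B^{2s}$ for all $s$, and set all other $y_{tj}$ to zero. Clearly (3), (4) and (6) hold. In (5) with $j=\pi(s)$, the left side is $B^s$. It is at most the first term on the right if $s<t$, the second if $s>t$, and the third if $s=t$.

Conversely, take an admissible vector. We show for $t=N,N-1,\ldots,1$ that some $y_{t,\pi(t)}$ equals 1. Assume this for all $s>t$. By (3) the indices $\pi(s)$, $s>t$, are distinct. Let $D$ be the set of the other $t$ indices. By (4) we have $u_{\pi(s)}\le B^s$ and $v_{\pi(s)}\ge B^{2s}$ for $s>t$, so (6) gives
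$$\sum_{j\in D}u_j\ge B^t,\qquad \sum_{j\in D}v_j\le\sum_{s\le t}B^{2s}\le2B^{2t}.$$
If $y_{tj}=0$ for all $j\in D$, summing (5) over $D$ yields
$$B^t\le NB^{t-1}+2B^{t-1}<B^t,$$
a contradiction. This completes the induction. By (3), $\pi$ is a permutation describing a clique, and $y$ is its permutation matrix. The time bound follows with $k=5N$.

For the count, let $H$ be complete and $N=\lfloor k/5\rfloor$. Every permutation gives a feasible set of size at most $k$. A minimal feasible subset of it retains all $N$ of its $y$-columns, so different permutations give different minimal feasible sets. $\diamond$

A system of $k$ disjoint rows of the form $x_1+\cdots+x_r\ge1$ has $r^k$ minimal feasible sets. Together with Theorems 3 and 8, this shows that for $r\ge3$ the worst-case number of minimal feasible sets of size at most $k$ is $(rk)^{\Theta(k)}$.

The remaining limits follow from standard reductions and hold already for real variables. Below, $f$ is any computable function.

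**Proposition 9**

*(a) Under ETH, the existence of an admissible $k$-sparse vector for $r$-sparse rows cannot be decided in $O^*(f(k)r^{o(k)})$ time. Under the Strong ETH it cannot be decided in $O^*(f(k)r^{ck})$ time for any $c<1$.*

*(b) Exact $k$-sparse least squares is W[1]-hard in $k$ for 0-1 matrices with 2-sparse rows. Under ETH it cannot be approximated within $1+\varepsilon$ in $O^*(f(k)(1/\varepsilon)^{o(k)})$ time.*

*(c) If all rows but one are 2-sparse, deciding the existence of an admissible $k$-sparse vector is W[1]-hard in $k$.*

**Proof.** Take a graph with $n\ge k$ vertices and one variable per vertex. Independent Set is W[1]-hard, and under ETH neither it nor Dominating Set can be solved in $f(k)n^{o(k)}$ time [5].

(a) For every vertex, require that the variables of its closed neighborhood sum to at least 1. The feasible sets are the dominating sets, and $r\le n$. This proves the first claim. An $O^*(f(k)r^{ck})$ algorithm would solve Dominating Set in $O(n^{k-1})$ time for a large fixed $k$, contradicting the Strong ETH [21].

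(b) Take the equation $x_u+x_v=1$ for every edge $uv$, and $n-\deg(v)$ copies of $x_v=1$ for every vertex $v$. There are $m\le n^2$ rows, and every column meets exactly $n$ of them. The indicator vector of an independent $k$-set has squared error $m-kn$. Every other set of at most $k$ columns meets fewer than $kn$ rows, and so has squared error at least $m-kn+1$. The value $\varepsilon=1/(3m)$ separates the two cases.

(c) Require $x_v\le1$ for all vertices, $x_u+x_v\le1$ for all edges, and $\sum_v x_v\ge k$. The admissible $k$-sparse vectors are exactly the indicator vectors of independent $k$-sets. $\diamond$

## 6 Conclusions

The parameters $r$ and $k$ of [7] suffice well beyond exact real equations. They give exact algorithms for mixed-integer inequalities and approximation schemes for noisy fits, and under ETH the exponents in these time bounds have the right order.

We have not optimized the constant in $k^{O(k)}$, and the algorithms are not meant to be practical in their present form. The construction in Theorem 8 uses both integrality and exponentially large coefficients. It therefore leaves open whether $2^{O(k)}$ can replace $k^{O(k)}$ for integer systems with bounded coefficients, or in Theorem 7 for real variables and arbitrary computable monotone norms.
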